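# One Risk Measure and One Radius Suffice: Rigidity of Projection Equivalence and Regularization in Wasserstein DRO

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein worst-case risk problem has *projection equivalence* if its value can be computed over a one-dimensional Wasserstein ball around the nominal loss distribution. Huang, Li and Mao characterized the losses with this property for all monotone risk functionals, all radii and all nominal distributions. We prove that, for Wasserstein orders $1<p<\infty$, the same characterization is forced by one risk measure, one radius, and empirical distributions with two distinct values. The risk measure can be any law-invariant, Lipschitz, star-shaped monetary risk measure. This includes every finite law-invariant coherent risk measure on $L^p$ and many nonconvex ones. The loss is only assumed measurable. The conclusion persists when the one-dimensional problem is replaced by a regularized risk, or by any convex translation-invariant functional of the nominal loss. The range of $p$ and the required sample size are sharp. For $p=1$, we characterize projection equivalence for each coherent risk measure without a convexity assumption on the loss.

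## 1 Introduction

Wasserstein distributionally robust optimization (DRO) assesses a loss $f:\mathbb R^n\to\mathbb R$ through the worst-case risk

$$\sup_{F\in\mathbb B_p(F_0,\varepsilon)}\rho^F(f(\xi)),\tag{1}$$

where $\rho$ is a risk functional and $\mathbb B_p(F_0,\varepsilon)$ is the type-$p$ Wasserstein ball of radius $\varepsilon$ around $F_0$. The problem becomes much simpler under *projection equivalence*,

$$\sup_{F\in\mathbb B_p(F_0,\varepsilon)}\rho^F(f(\xi))=\sup_{G\in\mathcal C_p(f|F_0,r)}\rho^G(X),\tag{2}$$

where $\mathcal C_p(f|F_0,r)$ is the one-dimensional ball of radius $r$ around the law of $f(\zeta)$, $\zeta\sim F_0$.

For affine $f$, identity (2) is due to Mao et al. (2022), Wu et al. (2022) and Aolaritei et al. (2023). The work closest to ours is Huang et al. (2026). Their Theorem 2 states that (2) holds with $r=c\varepsilon$ for all law-invariant monotone $\rho$, all $\varepsilon$ and all $F_0$ if and only if

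$$\sup_{\|y-x\|\le t}f(y)=f(x)+ct\qquad\text{for all }x\in\mathbb R^n,\ t>0.\tag{3}$$

They also prove necessity for Value-at-Risk and, when $p>1$, for convex distortion risk measures, including the expectation. Higher-moment risk measures are treated for convex $f$. On the related question of exact regularization, Gao et al. (2024) and Chu et al. (2024) give sufficient conditions, and Wu et al. (2022) give necessary and sufficient conditions for expected convex functions of linear losses.

All of these necessity results assume the identity at *every* radius, and they concern either an entire class of risk measures or particular families. A DRO model uses one risk measure and one radius. This leaves open whether a well-chosen pair $(\rho,\varepsilon)$ permits an exact reduction for further losses, perhaps to a different scalar problem. We show that for $1<p<\infty$ it does not, over a broad class of risk measures and scalar problems.

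**Our contributions.**

1. **Rigidity.** For any one Lipschitz star-shaped risk measure, (2) at one radius, tested on two-valued samples of a fixed size, implies (3). It therefore implies (2) for every monotone functional, order, radius and nominal distribution (Theorem 1).

2. **Other reductions.** The same conclusion follows if (1) equals any member of a large class of scalar surrogates. This characterizes exact regularization without presupposing a one-dimensional regularization identity (Corollary 2).

3. **Type-1 balls.** We remove the convex-tail assumption from the necessity part of Theorem 4 of Huang et al. (2026) (Theorem 2).

4. **Sharpness.** Rigidity at one radius fails for $p=1$, for $p=\infty$, and below our sample-size threshold (Proposition 3).

## 2 Preliminaries

Let $(\Omega,\mathcal A,\mathbb P)$ be atomless, and let $\|\cdot\|_p$ be the norm of $L^p=L^p(\Omega,\mathcal A,\mathbb P)$. Fix a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$, and write $d(x,y)=\|x-y\|$. Let $\mathcal M_p$ be the set of laws on $\mathbb R^n$ with finite $p$th moment. The ball $\mathbb B_p(F_0,\varepsilon)$ consists of the laws of those $\xi$ that can be coupled with $\zeta\sim F_0$ so that $\|d(\xi,\zeta)\|_p\le\varepsilon$.

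Losses are Borel functions. In (1) we admit only those $F$ for which $f(\xi)\in L^p$. Our hypotheses will force $f$ to grow at most linearly, so this excludes nothing. Our test distributions are the empirical laws of $N$ observations with at most two distinct values:

$$\mathcal E_N=\left\{\left(1-\tfrac iN\right)\delta_x+\tfrac iN\delta_z:\ x,z\in\mathbb R^n,\ i=0,\dots,N\right\}.$$

Define

$$S_\varepsilon(\zeta)=\sup_{\|d(\xi,\zeta)\|_p\le\varepsilon}\rho(f(\xi)),\qquad R_r(X)=\sup_{\|V\|_p\le r}\rho(X+V).$$

If $\zeta$ is simple, that is, finitely valued, every coupling with its law can be realized as $(\zeta,\xi)$ on $\Omega$. The two sides of (2) are then $S_\varepsilon(\zeta)$ and $R_r(f(\zeta))$.

**(i) Risk measures.** Let $\mathcal R_{p,K}$ be the class of law-invariant $\rho:L^p\to\mathbb R$ with $\rho(0)=0$ and the following properties:

- **Monotonicity:** $\rho(X)\le\rho(Y)$ if $X\le Y$.
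- **Translation invariance:** $\rho(X+a)=\rho(X)+a$ for $a\in\mathbb R$.
- **Star-shapedness** (Castagnoli et al. (2022))**:** $\rho(\lambda X)\ge\lambda\rho(X)$ for $\lambda\ge1$.
- **Lipschitz continuity:** $|\rho(X)-\rho(Y)|\le K\|X-Y\|_p$.

Either convexity or positive homogeneity implies star-shapedness. Every law-invariant coherent $\rho:L^p\to\mathbb R$ lies in $\mathcal R_{p,K}$ with $K=R_1(0)$, by subadditivity. This constant is finite: if $\|V_j\|_p\le1$ and $\rho(V_j)\ge4^j$ for all $j$, then $\rho(\sum_j2^{-j}|V_j|)$ could not be finite.

For suitable $K$, the class also contains expectiles of every level in $(0,1)$. It contains the distortion risk measures $\rho_h(X)=\int_0^1\mathrm{VaR}_u(X)h'(u)\,du$ with $h'\in L^q$, $1/p+1/q=1$, whether or not $h$ is convex. Here $\mathrm{VaR}_u(X)=\inf\{x:\mathbb P(X\le x)>u\}$. The class is closed under finite minima and maxima.

**(ii) Scalar surrogates.** A *scalar surrogate* is a real-valued, law-invariant, translation-invariant functional $\Psi$ on simple random variables such that, for some $\Gamma\in\mathbb R$,

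$$\Psi(\lambda X)-\Gamma\ge\lambda(\Psi(X)-\Gamma)\qquad\text{for all }X\text{ and all }\lambda\ge1.\tag{4}$$

Condition (4) holds for every convex $\Psi$, with $\Gamma=\Psi(0)$, and for every star-shaped functional plus a constant. By Lemma A1, it also holds for the worst case of any member of any class $\mathcal R_{p',K'}$ over a one-dimensional type-$p'$ ball.

## 3 Projection Equivalence for a Single Risk Functional

### 3.1 Star-shaped Risk Measures $\mathcal R_{p,K}$

Our main result is the following.

**Theorem 1.** *Fix $1<p<\infty$, $\rho\in\mathcal R_{p,K}$, $\varepsilon>0$ and an integer $N>K^p$. For a Borel function $f:\mathbb R^n\to\mathbb R$, the following statements are equivalent.*

*(i) There is $r\ge0$ such that (2) holds for all $F_0\in\mathcal E_N$.*

*(ii) There is a scalar surrogate $\Psi$ such that $S_\varepsilon(\zeta)=\Psi(f(\zeta))$ whenever the law of $\zeta$ lies in $\mathcal E_N$.*

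*(iii) The function $f$ satisfies (3) for some $c\ge0$.*

*(iv) There is $c\ge0$ such that*

$$\sup_{F\in\mathbb B_{p'}(F_0,\varepsilon')}\tilde\rho^F(f(\xi))=\sup_{G\in\mathcal C_{p'}(f|F_0,c\varepsilon')}\tilde\rho^G(X)$$

*for all $p'\in[1,\infty)$, $\varepsilon'>0$, $F_0\in\mathcal M_{p'}$ and all law-invariant monotone $\tilde\rho:L^{p'}\to\mathbb R$.*

*In this case $c=\mathrm{Lip}(f)$ and $r=c\varepsilon$.*

The implication (iii) $\Rightarrow$ (iv) is due to Huang et al. (2026). The new content is that (i) and (ii) imply (iii).

For coherent risk measures, the earlier necessity proofs read off the local slope of $f$ by letting $\varepsilon\to0$. At a fixed radius this is unavailable, and Dirac tests cannot even detect a small periodic perturbation of a linear loss (Proposition 3(a)). We use two atoms with widely separated losses, so that $\rho$ responds almost linearly to shifting either one. If the local slope of $f$ exceeds its large-scale slope, we construct a transport that is nearly optimal for two problems with incompatible first-order conditions. The construction borrows the doubling of variables from the theory of viscosity solutions (Crandall et al. (1992)).

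For smooth norms, including the Euclidean norm, convexity of the loss is a consequence of (3).

**Proposition 1.** *If $\|\cdot\|$ is differentiable away from the origin, then $f$ satisfies (3) if and only if*

$$f(x)=\max_{i\in I}\{c\,\beta_i^\top x+b_i\},\qquad\|\beta_i\|_*=1,\tag{5}$$

*where $I$ may be infinite and the maximum is attained. For every other norm, (3) has a nonconvex solution.*

Huang et al. (2026, Proposition 3) derive (5) assuming that $f$ is convex. The argument that removes this assumption is a standard one for eikonal equations; see Caffarelli and Crandall (2010) and Lê and Tapia-García (2026). With Theorem 1, it shows that under a smooth norm no nonconvex loss satisfies (i) or (ii).

**Remark 1.** Example 1(iv) of Huang et al. (2026) proposes $f(x)=(2|x_2|-|x_1|)/\sqrt5$ as a nonconvex Euclidean solution of (3). It is not a solution. From $(1,0)$, the only directions of unit slope are $(-1,\pm2)/\sqrt5$, and along them the slope drops to $3/5$ after distance $\sqrt5$.

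### 3.2 Set-level Equivalence and Value-at-Risk

Theorem 1 of Huang et al. (2026) derives equality of the two ambiguity sets from (2) for all law-invariant functionals and all radii. The best and worst cases of one functional at one radius are enough. Write $f_\#\mathbb B_p(F_0,\varepsilon)$ for the set of laws of $f(\xi)$ with the law of $\xi$ in $\mathbb B_p(F_0,\varepsilon)$.

**Corollary 1.** *In the setting of Theorem 1, let $\rho$ be positively homogeneous and let $r\ge0$. Suppose that, for each $F_0\in\mathcal E_N$, $\rho$ has the same supremum and the same infimum over $f_\#\mathbb B_p(F_0,\varepsilon)$ as over $\mathcal C_p(f|F_0,r)$. Then $f$ and $-f$ satisfy (3) with $c=r/\varepsilon$, and*

$$f_\#\mathbb B_{p'}(F_0,\varepsilon')=\mathcal C_{p'}(f|F_0,c\varepsilon')\qquad\text{for all }p'\in[1,\infty),\ \varepsilon'>0,\ F_0\in\mathcal M_{p'}.$$

Value-at-Risk is not Lipschitz on $L^p$, but it is rigid for a more elementary reason.

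**Proposition 2.** *Fix $1\le p<\infty$, $\alpha\in[0,1)$, $\varepsilon>0$ and $r\ge0$. Then (2) holds for $\rho=\mathrm{VaR}_\alpha$ and all $F_0$ supported on at most two points if and only if $f$ satisfies (3) with $c=r/\varepsilon$.*

### 3.3 Coherent Risk Measures and Type-1 Balls

**Theorem 2.** *Let $p=1$, let $\rho:L^1\to\mathbb R$ be law-invariant and coherent, and let $c\ge0$. For a Borel function $f$, the following statements are equivalent.*

*(i) Identity (2) holds with $r=c\varepsilon$ for all $F_0\in\mathcal M_1$ and all $\varepsilon>0$.*

*(ii) It holds with $r=c\varepsilon$ for all Dirac $F_0$ and all $\varepsilon$ in some positive sequence tending to $0$.*

*(iii) The function $f$ is $c$-Lipschitz and $\limsup_{\|x\|\to\infty}f(x)/\|x\|=c$.*

*If $\rho=\rho_h$ with $h$ convex, a single radius suffices in (ii).*

By compactness of the unit sphere, (iii) is condition (20) of Huang et al. (2026). Their Theorem 4 gives its sufficiency, which for the expectation goes back to Gao et al. (2024). They prove necessity for losses that agree with a convex function outside a bounded set. Theorem 2 needs no such assumption.

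### 3.4 Sharpness

**Proposition 3.** *Let $n=1$.*

*(a) Let $1<p<\infty$, $\alpha\in[0,1)$ and $\rho=\mathrm{CVaR}_\alpha$, for which $K^p=1/(1-\alpha)$. Let $\varepsilon=r=(1-\alpha)^{1/p}$. For small $a>0$, the loss $f(x)=x+a\sin(2\pi x)$ satisfies (2) for every empirical law of $N\le K^p$ observations.*

*(b) Let $p=1$, $\varepsilon=r=1$, and let $\rho$ be the expectile of level $2/3$, which is coherent. The loss $f(x)=|x|+\min\{|x|,1\}$ satisfies (2) for all $F_0\in\mathcal M_1$.*

*(c) Let $p=\infty$ and $\varepsilon=r=1$. The loss $f(x)=\lfloor x\rfloor$ satisfies (2) for all boundedly supported $F_0$ and all law-invariant, monotone, translation-invariant $\rho$.*

*None of these losses satisfies (3), or condition (iii) of Theorem 2, for any $c$.*

## 4 From Projection Equivalence to Regularization

Huang et al. (2026, Section 4) study exact regularization for risk measures assumed to satisfy a one-dimensional regularization identity. Since $\rho+\gamma$ is a scalar surrogate for every constant $\gamma$, Theorem 1 yields both that identity and the structure of the loss.

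**Corollary 2.** *Fix $1<p<\infty$, $\rho\in\mathcal R_{p,K}$, $\varepsilon>0$ and $\gamma\in\mathbb R$. A nonconstant Borel function $f$ satisfies*

$$\sup_{F\in\mathbb B_p(F_0,\varepsilon)}\rho^F(f(\xi))=\rho^{F_0}(f(\zeta))+\gamma\qquad\text{for all }F_0\in\mathcal M_p\tag{6}$$

*if and only if it satisfies (3) for some $c>0$ and $R_{c\varepsilon}=\rho+\gamma$ on $L^p$. If $\rho$ is also positively homogeneous, (6) then holds at every radius $\varepsilon'$, with penalty $\gamma\varepsilon'/\varepsilon$.*

## 5 Classification

Consider data $(Y,\zeta)\in\{-1,1\}\times\mathbb R^n$ with margin $Yf(\zeta)$. Transport may move features but not labels. The next result strengthens the necessity part of Proposition 10 of Huang et al. (2026) for $1<p<\infty$.

**Corollary 3.** *Let $p,\rho,\varepsilon,N$ be as in Theorem 1. There is a scalar surrogate $\Psi$ such that the worst-case risk of the margin equals $\Psi(Yf(\zeta))$ for all samples of size $N$ with at most two distinct values if and only if both $f$ and $-f$ satisfy (3). For a norm differentiable away from the origin, this holds exactly when $f$ is affine.*

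## 6 Conclusion

For $1<p<\infty$, an exact scalar reduction for one risk measure in $\mathcal R_{p,K}$ at one radius forces projection equivalence for all monotone functionals at all radii. We have not determined whether star-shapedness or condition (4) can be dropped. Convex risk measures that are not Lipschitz are not covered. For $p=1$, Proposition 3(b) shows that the admissible losses at one radius depend on the coherent risk measure, and we have classified them only for convex distortions.

## A Appendix: Proofs of the Main Results

### A.1 Proofs for Section 3

The proof of Theorem 1 uses six lemmas, in which $1<p<\infty$, $\rho\in\mathcal R_{p,K}$ and $R:=R_1$. By monotonicity, the supremum defining $R_r$ may be restricted to $V\ge0$.

**Lemma A1.** *(a) For $0\le s\le t$, we have $t-s\le R_t(X)-R_s(X)\le K(t-s)$. Each $R_r$ is a scalar surrogate. These statements also hold for $p=1$.*

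*(b) There is $s_0\in(0,1)$, depending only on $p$ and $K$, such that for all $X\in L^p$ and $V\ge0$,*

$$\|V\|_p\le1+s_0\ \text{ and }\ \rho(X+V)\ge R(X)-s_0\quad\Longrightarrow\quad\mathbb P(V>s_0)\ge s_0.$$

*Proof.* (a) Adding the constant $t-s$ to a perturbation gives the first inequality. Scaling a perturbation by $s/t$ gives the second. For $\lambda\ge1$,

$$R_r(\lambda X)\ge R_{\lambda r}(\lambda X)-K(\lambda-1)r\ge\lambda R_r(X)-K(\lambda-1)r,$$

which is (4) with $\Gamma=Kr$.

(b) Since $p>1$, we can fix $h>0$ with $K((1+h^p)^{1/p}-1)<h$. Suppose the implication fails with $s$ in place of $s_0$. Splitting according to whether $V>s$ gives

$$\|V+h\|_p^p\le(s+h)^p+(1+s+hs^{1/p})^p=:Q_s.$$

By (a), $h-s\le\rho(X+V+h)-R(X)\le K(Q_s^{1/p}-1)$. This is false for small $s$, because $Q_s\to1+h^p$. □

In Lemmas A2–A6, we assume statement (ii) of Theorem 1. Rescaling the norm, we take $\varepsilon=1$. Put $\gamma=\Psi(0)$. Constant $\zeta$ give

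$$S_1(x)=f(x)+\gamma\qquad\text{for all }x\in\mathbb R^n.\tag{A1}$$

Hence $\gamma\ge0$, and $|f(y)-f(x)|\le\gamma$ whenever $d(x,y)\le1$. Let

$$\omega(t)=\sup\{f(y)-f(x):d(x,y)\le t\}.$$

Subdividing segments shows that $\omega$ is subadditive and that $\omega(t)\le\gamma(t+1)$. Since $\omega$ is also nondecreasing, Fekete's lemma gives a finite limit

$$\kappa=\lim_{t\to\infty}\omega(t)/t=\inf_{t>0}\omega(t)/t.$$

**Lemma A2.** *(a) For $k>\kappa$ and $\eta>0$, there is $T$ such that every closed ball of radius $T$ contains a point $z$ with $f(y)\le f(z)+k\,d(y,z)+\eta$ for all $y$.*

*(b) We have $\gamma=R_\kappa(0)$.*

*Proof.* (a) Choose $T$ with $\omega(t)<kt$ for $t>T$. Given $x$, the function $y\mapsto f(y)-f(x)-k\,d(y,x)$ is bounded above, vanishes at $x$, and is negative when $d(y,x)>T$. Take $z$ at which it is nonnegative and within $\eta$ of its supremum. The triangle inequality gives the claim.

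(b) Applying (A1) at such a point gives $\gamma\le R_k(0)+\eta$. Hence $\gamma\le R_\kappa(0)$, which settles the case $\kappa=0$.

Now let $0<k<\kappa$ and $T,\eta>0$. Since $\omega(t)-kt\to\infty$, there are $x,y$ with $f(y)-f(x)-k\,d(x,y)>\omega(T)+\eta$. Let $\sigma:[0,\ell]\to\mathbb R^n$ be the unit-speed segment from $x$ to $y$. Let $t_0$ minimize $\chi(t)=f(\sigma(t))-kt$ to within $\eta$. Then

$$\omega(\ell-t_0)\ge\chi(\ell)-\chi(t_0)\ge\chi(\ell)-\chi(0)-\eta>\omega(T),$$

so $\ell-t_0>T$. Also $f(\sigma(t_0+s))\ge f(\sigma(t_0))+ks-\eta$ for $0\le s\le T$.

For $V\ge0$ with $\|V\|_p\le1$, use $\xi=\sigma(t_0+\min\{V,T\})$ in (A1) at $\sigma(t_0)$. This gives $\gamma\ge\rho(k\min\{V,T\})-\eta$. Let $\eta\to0$, $T\to\infty$ and $k\to\kappa$, and take the supremum over $V$. □

If $\kappa=0$, then $\gamma=0$ and $f$ is constant, so (3) holds. Otherwise we replace $f,\rho,\Psi$ by $f/\kappa$, $\rho(\kappa\,\cdot)/\kappa$, $\Psi(\kappa\,\cdot)/\kappa$. This preserves all hypotheses, including the value of $K$. From now on,

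$$\kappa=1,\qquad\gamma=R(0)\ge1,\qquad k_T:=\sup_{t>T}\omega(t)/t\ \downarrow\ 1\quad(T\to\infty).$$

For $\eta\in(0,1)$, we use two kinds of points.

- A point $z$ is *$\eta$-upper* if $f(y)\le f(z)+(1+\eta)d(y,z)+\eta$ for all $y$.
- A point $z$ is *$\eta$-lower* if some $1$-Lipschitz path $\sigma:[0,\infty)\to\mathbb R^n$ with $\sigma(0)=z$ satisfies $f(\sigma(t))\ge f(z)+(1-\eta)t-\eta$ for all $t$.

**Lemma A3.** *For each $\eta\in(0,1)$ there is $D_\eta$ such that, for every $a\ge f(0)$, the set $f^{-1}([a,a+D_\eta])$ contains an $\eta$-upper point and an $\eta$-lower point.*

*Proof.* Put $k=1-\eta/2$. We claim that there is an integer $j$ such that every $x$ admits a point $y$ with

$$d(x,y)\le j,\qquad f(y)-f(x)\ge k\,d(x,y)+1/j.\tag{A2}$$

Otherwise, for each $j$ take $x_j$ admitting no such $y$. Take $\xi_j$ optimal to within $1/j$ for $S_1(x_j)$, and set

$$V_j=d(\xi_j,x_j),\qquad U_j=kV_j\mathbf 1_{\{V_j\le j\}}+k_jV_j\mathbf 1_{\{V_j>j\}}.$$

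Then $f(\xi_j)-f(x_j)\le U_j+1/j$, so $\rho(U_j)\ge R(0)-2/j$. Lemma A1(a) gives $\|U_j\|_p\ge1-2/j$. On the other hand,

$$\|U_j\|_p^p\le k_j^p-(1-k^p)\,\mathbb E[V_j^p\mathbf 1_{\{V_j\le j\}}].$$

Thus $\|U_j\|_p\to1$ and the last expectation tends to $0$. Since $\mathbb P(V_j>j)\le j^{-p}$, we get $U_j\to0$ in probability. This contradicts Lemma A1(b) and proves the claim.

Iterate (A2) from any $x$ and join the successive points by segments. The values of $f$ at these points tend to infinity, so the path has infinite length. Its unit-speed parametrization satisfies

$$f(\sigma(t))\ge f(x)+kt-j-\omega(j).$$

Hence $\chi(t)=f(\sigma(t))-(1-\eta)t$ is at least $\chi(0)+\eta t/2-j-\omega(j)$. Choose $t_0$ with $\chi(t_0)\le\min\{\chi(0),\inf\chi+\eta\}$. Then $\sigma(t_0)$ is $\eta$-lower, and $t_0\le2(j+\omega(j))/\eta$.

With Lemma A2(a), this yields a $T$ such that every closed ball of radius $T$ contains points of both kinds. The function $f$ is unbounded above and changes by at most $\gamma$ over a step of length at most $1$. It therefore takes a value in $[a+\omega(T),a+\omega(T)+\gamma]$. The ball of radius $T$ around such a point proves the lemma with $D_\eta=\gamma+2\omega(T)$. □

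We next choose the weights of the two atoms. For an event $B$, star-shapedness gives the limit

$$\theta(B)=\lim_{M\to\infty}\rho(M\mathbf 1_B)/M\in[0,1].$$

Take $\varnothing=B_0\subset\dots\subset B_N=\Omega$ with $\mathbb P(B_i)=i/N$. The numbers $\theta(B_i)$ go from $0$ to $1$ in steps of at most $KN^{-1/p}<1$. Hence one of these events, denoted by $B$, satisfies

$$0<\theta:=\theta(B)<1.$$

Put $A=B^c$, $\varphi(M)=R(M\mathbf 1_B)$ and $\psi(M)=\Psi(M\mathbf 1_B)$. Statement (ii) gives

$$S_1(x\mathbf 1_A+z\mathbf 1_B)=f(x)+\psi(f(z)-f(x))\qquad\text{for all }x,z.\tag{A3}$$

**Lemma A4.** *Given $D,\eta>0$, there are arbitrarily large $M_1$ such that $I=[M_1,M_1+D]$ has the following properties.*

*(a) For $M\le M'$ in $I$ and $\|U\|_p\le2\gamma$,*

$$\rho(M'\mathbf 1_B+U)\ge\rho(M\mathbf 1_B+U)+\theta(M'-M)-\eta.$$

*(b) Each of $\varphi(M)-\theta M$ and $\psi(M)-\theta M$ has oscillation at most $\eta$ on $I$.*

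*Proof.* Let $0\le H\le D$ and $\lambda=1+H/M$. Lipschitz continuity and star-shapedness give

$$\begin{aligned}\rho((M+H)\mathbf 1_B+U)&\ge\lambda\rho(M\mathbf 1_B+U)-2\gamma KH/M\\&\ge\rho(M\mathbf 1_B+U)+H\,\frac{\rho(M\mathbf 1_B)-4\gamma K}{M}.\end{aligned}$$

Thus (a) holds for all large $M_1$.

We have $|\varphi(M)-\rho(M\mathbf 1_B)|\le K$. By (A3) and $\omega(t)\le\gamma(t+1)$, we also have $|\psi(M)-\rho(M\mathbf 1_B)|\le2\gamma K$ whenever $M=f(z)-f(x)$, and such $M$ are unbounded above. Let $\chi\in\{\varphi,\psi\}$, with corresponding constant $\Gamma$ in (4). The ratio $(\chi(M)-\Gamma)/M$ is nondecreasing, so these bounds show that it tends to $\theta$. By (4) again,

$$\chi(M+H)\ge\chi(M)+H(\chi(M)-\Gamma)/M.$$

Consequently $u_1(M)=\varphi(M)-\theta M$ and $u_2(M)=\psi(M)-\theta M$ are $o(M)$, and for all large $M$,

$$u_i(M+H)\ge u_i(M)-\eta/4,\qquad0\le H\le D.\tag{A4}$$

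Since $u_1+u_2=o(M)$, there are arbitrarily large $M_1$ for which $u_1+u_2$ increases by at most $\eta/4$ from $M_1$ to $M_1+D$. By (A4), each $u_i$ then increases by at most $\eta/2$ between these endpoints. Applying (A4) again shows that $u_i(I)\subset[u_i(M_1)-\eta/4,\ u_i(M_1)+3\eta/4]$. □

Suppose now that $f$ is not $1$-Lipschitz. Then for some $L>1$,

$$m:=\sup_{x,y}\{f(y)-f(x)-L\,d(x,y)\}>0,$$

and $m<\infty$ because $\kappa=1$. Define

$$e(y)=m-\sup_x\{f(y)-f(x)-L\,d(x,y)\}.\tag{A5}$$

Then $e\ge0$ and $\inf e=0$. The function $e$ is Borel, since $e+f$ is $L$-Lipschitz.

**Lemma A5.** *In this situation, for each $\delta\in(0,1)$ there are $\tau\in(0,1]$ and points $x,y$ such that*

$$f(y)-f(x)-L\,d(x,y)>m-\delta\tau,\tag{A6}$$

$$f(w)-f(y)\le(1+\delta)d(w,y)+\delta\qquad\text{whenever }e(w)<\tau.\tag{A7}$$

*Proof.* Let $\Lambda=\sup_{t\ge0}\{\omega(t)-(1+\delta)t\}<\infty$. Choose an integer $J>2\Lambda/\delta$ and a point $y_0$ with $e(y_0)<\delta^J$. Put

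$$\chi(w)=f(w)-f(y_0)-(1+\delta)d(w,y_0),\qquad a_i=\sup\{\chi(w):e(w)<\delta^i\}.$$

Then $\Lambda\ge a_0\ge\dots\ge a_J\ge0$, so $a_i-a_{i+1}<\delta/2$ for some $i<J$. Set $\tau=\delta^i$, and choose $y$ with $e(y)<\delta\tau$ and $\chi(y)>a_{i+1}-\delta/2$. The first inequality supplies an $x$ satisfying (A6). If $e(w)<\tau$, then $\chi(w)\le\chi(y)+\delta$, and the triangle inequality gives (A7). □

**Lemma A6.** *The function $f$ is $1$-Lipschitz.*

*Proof.* Suppose not, and keep $L,m,e$ as above. For $\delta\in(0,1)$, take $\tau,x,y$ from Lemma A5 and put $\eta=\delta\tau$. The objects constructed below depend on $\delta$, whereas $L,m,B,\theta$ do not. The notation $o(1)$ refers to $\delta\to0$.

*Step 1: two nominal distributions.* Fix an $\eta$-lower point $w$. Put $b=1+m$. Take $I$ from Lemma A4 with $D=2D_\eta+2b$ and $M_1+\min\{f(x),f(y),f(w)\}\ge f(0)$.

By Lemma A3, there is an $\eta$-lower point $w'$ with $M''=f(w')-f(w)\in I$. Starting from $w\mathbf 1_A+w'\mathbf 1_B$, follow the two associated paths for time $V$, where $V\ge0$ and $\|V\|_p\le1$. By (A3), this gives $\psi(M'')\ge\varphi(M'')-2K\eta$. Lemma A4(b) then yields

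$$\psi\ge\varphi-(2K+2)\eta\qquad\text{on }I.\tag{A8}$$

By Lemma A3 again, choose an $\eta$-upper point $z$ and an $\eta$-lower point $z'$ with

$$\begin{aligned}M&:=f(z)-f(y)\in[M_1,\ M_1+D_\eta],\\ M'&:=f(z')-f(x)\in[M_1+D_\eta+b,\ M_1+2D_\eta+b].\end{aligned}$$

Thus $M'+H$ lies in $I$ and is at least $M$ whenever $|H|\le b$. Let

$$\zeta=y\mathbf 1_A+z\mathbf 1_B,\qquad\zeta'=x\mathbf 1_A+z'\mathbf 1_B.$$

Take $\xi$ optimal to within $\eta$ for $S_1(\zeta)$, and put $V=d(\xi,\zeta)$ and $U=f(\xi)-f(\zeta)$. Then

$$\|V\|_p\le1,\qquad\|U\|_p\le2\gamma,\qquad\rho(M\mathbf 1_B+U)\ge\psi(M)-\eta.\tag{A9}$$

*Step 2: transferring the transport to $\zeta'$.* Let $A_1=A\cap\{e(\xi)\ge\tau\}$. For $|s|\le m/L$ and $|u|\le1$, define

$$W_{s,u}=\left(V+s-\tfrac\tau L\mathbf 1_{A_1}\right)_+\mathbf 1_A+(V+u)_+\mathbf 1_B.$$

We claim that

$$\|W_{s,u}\|_p\le1\quad\Longrightarrow\quad L(1-\theta)s+\theta u\le(4K+3)\eta.\tag{A10}$$

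Write $W=W_{s,u}$. On $A$, let $\xi'$ be the point of the segment from $x$ to $\xi$ at distance $\min\{W,d(x,\xi)\}$ from $x$. On $B$, let $\xi'=\sigma(W)$, where $\sigma$ is the path associated with $z'$. Then $d(\xi',\zeta')\le W$, so $\xi'$ is feasible for $S_1(\zeta')$.

On $A$ we have

$$f(\xi')-f(x)\ge U+Ls-\eta.\tag{A11}$$

If $\xi'=\xi$, this follows from (A6) and $Ls\le m$. Otherwise

$$d(\xi',\xi)=d(x,\xi)-W\le d(x,y)-s+\tfrac\tau L\mathbf 1_{A_1}.$$

By (A5) and $e(\xi)\ge\tau\mathbf 1_{A_1}$,

$$f(\xi')\ge f(\xi)-L\,d(\xi',\xi)-m+e(\xi)\ge f(\xi)-L\,d(x,y)-m+Ls,$$

and (A6) again gives (A11).

On $B$, we have $U\le(1+\eta)V+\eta$, and therefore

$$f(\xi')-f(z')\ge(1-\eta)W-\eta\ge U+u-\eta(V+W+2).$$

Combining the two events gives

$$f(\xi')-f(x)\ge Ls+(M'+u-Ls)\mathbf 1_B+U-\eta(V+W+2).$$

The last term has $L^p$ norm at most $4\eta$, and $|u-Ls|\le b$. By (A3), Lemma A4(a) and (A9),

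$$\psi(M')\ge Ls+\psi(M)+\theta(M'-M+u-Ls)-(4K+2)\eta.$$

Lemma A4(b) gives $\psi(M')\le\psi(M)+\theta(M'-M)+\eta$. This proves (A10).

*Step 3: $V$ is nearly optimal in one dimension.* Put $u_0=1-\|W_{0,0}\|_p\in[0,1]$. Then $\|W_{0,u_0}\|_p\le1$, so (A10) gives $u_0\le(4K+3)\delta\tau/\theta$. Also $0\le W_{0,0}\le V$ and

$$\mathbb E[V^p-W_{0,0}^p]\le1-(1-u_0)^p\le pu_0.$$

Fix $a>0$. On $A_1\cap\{V>a\}$, using $\tau\le1$,

$$V^p-W_{0,0}^p\ge V^{p-1}\min\{V,\tau/L\}\ge\tau a^{p-1}\min\{a,1/L\}.$$

Dividing by $\tau$ shows that $\mathbb P(A_1\cap\{V>a\})=O(\delta)$. Hence $V\mathbf 1_{A_1}\to0$ in probability.

We now compare $U$ with $V$ on three events.

- Off $A_1$, we have $U\le(1+\delta)V+\delta$, by (A7) and the choice of $z$.
- On $A_1$, the definition of $m$ gives $f(\xi)-f(x)\le m+L\,d(x,y)+LV$. By (A6), $U\le LV+\eta$.
- On $\{V>T\}$, we have $U\le k_TV$.

Thus, for every $T>0$,

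$$(U-V)_+\le\delta(V+1)+LV\mathbf 1_{A_1\cap\{V\le T\}}+(k_T-1)V.$$

For fixed $T$, the middle term tends to $0$ in $L^p$ by bounded convergence. Letting $\delta\to0$ and then $T\to\infty$ gives $\|(U-V)_+\|_p\to0$. By (A8) and (A9),

$$\rho(M\mathbf 1_B+V)\ge\varphi(M)-o(1).\tag{A12}$$

Let $|s|\le m/L$ and $|u|\le1$, and suppose that $\|V+s\mathbf 1_A+u\mathbf 1_B\|_p\le1$. By Lemma A4(a) and (A12),

$$\begin{aligned}\varphi(M')&\ge s+\rho((M'+u-s)\mathbf 1_B+V)\\&\ge s+\varphi(M)+\theta(M'-M+u-s)-o(1).\end{aligned}$$

Using Lemma A4(b), we conclude that

$$\|V+s\mathbf 1_A+u\mathbf 1_B\|_p\le1\quad\Longrightarrow\quad(1-\theta)s+\theta u\le o(1).\tag{A13}$$

*Step 4: the two conditions are incompatible.* Pass to a sequence $\delta\to0$ along which

$$\mathbb E[V^{p-1}\mathbf 1_A]\to v_A,\qquad\mathbb E[V^{p-1}\mathbf 1_B]\to v_B.$$

By (A12) and Lemma A1(b), $v_A+v_B\ge s_0^p>0$.

Take any $(s,u)\in\mathbb R^2$ with $v_As+v_Bu<0$, and put $Z=s\mathbf 1_A+u\mathbf 1_B$. For $v\ge0$ and $t\in\mathbb R$, the remainder $|v+t|^p-v^p-pv^{p-1}t$ is at most $C_p|t|^p$ if $p\le2$, and at most $C_p(v^{p-2}t^2+|t|^p)$ if $p>2$. Hence, for $0<h\le1$,

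$$\|V+hZ\|_p^p\le1+ph\,\mathbb E[V^{p-1}Z]+Ch^{\min\{p,2\}},$$

with $C$ independent of $\delta$. Fix $h$ so small that $|hs|\le m/L$, $|hu|\le1$, and the right side is eventually below $1$ along the sequence.

Since $W_{hs,hu}\le|V+hZ|$, both (A10) and (A13) apply to $(hs,hu)$. In the limit,

$$L(1-\theta)s+\theta u\le0\qquad\text{and}\qquad(1-\theta)s+\theta u\le0.$$

Both linear forms are nonpositive on the open half-plane $v_As+v_Bu<0$, so both vanish on its boundary line. But they are linearly independent, because $L>1$ and $0<\theta<1$. This contradiction proves the lemma. □

**Proof of Theorem 1.** The implication (iv) $\Rightarrow$ (i) is immediate, and (i) $\Rightarrow$ (ii) follows from Lemma A1(a).

For (ii) $\Rightarrow$ (iii), we may assume the normalization above, so $f$ is $1$-Lipschitz by Lemma A6. Fix $x$ and a maximizing sequence $\xi_j$ for $S_1(x)$. Put

$$V_j=d(\xi_j,x),\qquad U_j=(f(\xi_j)-f(x))_+\le V_j.$$

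Then $\rho(U_j)\to R(0)$, so $\|U_j\|_p\to1$ by Lemma A1(a). Consequently

$$\|V_j-U_j\|_p^p\le\|V_j\|_p^p-\|U_j\|_p^p\to0.$$

Lemma A1(b) gives $\mathbb P(U_j>s_0)\ge s_0$ for large $j$. Hence there are points $y_j$ with $d(x,y_j)>s_0$ and $f(y_j)-f(x)\ge d(x,y_j)-o(1)$. The point at distance $s_0$ from $x$ on the segment to $y_j$ has value at least $f(x)+s_0-o(1)$. By compactness, some $y$ satisfies $d(x,y)=s_0$ and $f(y)=f(x)+s_0$.

Since $s_0$ does not depend on $x$, we can iterate. For each integer $k\ge1$, we obtain $y$ with $f(y)-f(x)=ks_0\ge d(x,y)$. The $1$-Lipschitz function $f$ must increase at unit rate along the segment from $x$ to $y$. This proves (3).

For (iii) $\Rightarrow$ (iv), we recall the argument of Huang et al. (2026). Condition (3) gives $\mathrm{Lip}(f)=c$, and thus the inequality "$\le$" in (iv). The case $c=0$ is trivial, so let $c>0$.

A continuous function maximized over a continuous correspondence with nonempty compact values has a Borel maximizer (Aliprantis and Border (2006, Theorem 18.19)). Hence there is a Borel map $y(x,t)$ with $d(y(x,t),x)\le t$ and $f(y(x,t))=f(x)+ct$ for $t\ge0$. Given $G\in\mathcal C_{p'}(f|F_0,c\varepsilon')$, gluing provides $\zeta\sim F_0$ and $X\sim G$ with $\|X-f(\zeta)\|_{p'}\le c\varepsilon'$. Then

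$$\xi=y\big(\zeta,(X-f(\zeta))_+/c\big)$$

is feasible and satisfies $f(\xi)=\max\{X,f(\zeta)\}\ge X$. Monotonicity gives "$\ge$".

Finally, (i) and (iv) at a Dirac law give $R_r(0)=R_{c\varepsilon}(0)$, so $r=c\varepsilon$ by Lemma A1(a). □

**Proof of Proposition 1.** Assume $c=1$; the case $c=0$ is trivial. A function of the form (5) is $1$-Lipschitz. At each point, moving in a direction that attains the dual norm of an active $\beta_i$ gives (3).

Conversely, assume (3) and fix $x$. For each $j$ there is a unit vector $u_j$ with $f(x+tu_j)=f(x)+t$ for $0\le t\le j$. A limit point $u$ of $(u_j)$ satisfies this identity for all $t\ge0$. Let $\beta$ be the gradient of the norm at $u$, so that $\|\beta\|_*=1$. For every $w$,

$$f(w)\ge f(x)+t-\|tu-(w-x)\|\ \longrightarrow\ f(x)+\beta^\top(w-x)\qquad(t\to\infty).$$

These affine minorants, one for each $x$, give (5).

If the norm is not differentiable at a unit vector $u$, there are distinct $\beta_1,\beta_2$ with $\|\beta_i\|_*=\beta_i^\top u=1$. The function $f(x)=\min\{\beta_1^\top x,\beta_2^\top x\}$ is nonconvex and $1$-Lipschitz, and $f(x+tu)=f(x)+t$. □

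**Proof of Corollary 1.** The functional $X\mapsto-\rho(-X)$ also lies in $\mathcal R_{p,K}$. Apply Theorem 1 to $\rho$ with $f$, and to this functional with $-f$. Both functions satisfy (3) with $c=r/\varepsilon$.

In the construction for (iii) $\Rightarrow$ (iv), use the maximizer for $f$ where $X\ge f(\zeta)$ and the maximizer for $-f$ elsewhere, with radius $|X-f(\zeta)|/c$. This gives a feasible $\xi$ with $f(\xi)=X$. The opposite inclusion follows from $\mathrm{Lip}(f)=c$. The case $c=0$ is trivial. □

**Proof of Proposition 2.** Sufficiency follows from (iii) $\Rightarrow$ (iv). For necessity, put

$$g_x(t)=\sup_{d(x,y)\le t}f(y)-f(x),\qquad t_\beta=\varepsilon(1-\alpha-\beta)^{-1/p}\quad(0\le\beta<1-\alpha).$$

Let $F_0=(1-\beta)\delta_x+\beta\delta_z$, where either $\beta=0$ or $f(z)\ge f(x)+g_x(t_\beta)$. We claim that the worst-case Value-at-Risk is $f(x)+g_x(t_\beta)$.

Recall that $\mathrm{VaR}_\alpha(X)\ge a$ exactly when $\mathbb P(X\ge a)\ge1-\alpha$. Moving mass $1-\alpha-\beta$ from $x$ by at most $t_\beta$ gives the lower bound. Any larger value would require moving at least this mass strictly farther than $t_\beta$, which exceeds the budget. This proves the claim. It applies equally to the identity function on $\mathbb R$ with radius $r$.

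Taking $\beta=0$ in (2) gives $g_x(t_0)=ct_0$ for all $x$. If $c=0$, then $f$ is constant. Otherwise $f$ is unbounded above and each $g_x$ is finite. Taking $f(z)$ large gives $g_x(t)=ct$ for all $t\ge t_0$. Finally, for $s>0$,

$$c(t_0+s)=g_x(t_0+s)=\sup_{d(x,y)\le s}\{f(y)+g_y(t_0)\}-f(x)=g_x(s)+ct_0.$$

Thus $g_x(s)=cs$, which is (3). □

**Proof of Theorem 2.** If $c=0$, each statement says that $f$ is constant, so let $c>0$. The functional $\rho$ is continuous and sublinear on $L^1$. By the Hahn–Banach theorem, $\rho(X)=\sup_{Z\in\mathcal Q}\mathbb E[ZX]$, where $\mathcal Q$ is the set of bounded probability densities $Z$ with $\mathbb E[Z\,\cdot]\le\rho$. Therefore

$$R_r(X)=\sup_{Z\in\mathcal Q}\{\mathbb E[ZX]+r\|Z\|_\infty\},\qquad K:=R_1(0)=\sup_{Z\in\mathcal Q}\|Z\|_\infty.\tag{A14}$$

Put $\ell=\limsup_{\|x\|\to\infty}f(x)/\|x\|$. We first show that if $|f|$ grows at most linearly and $\ell\ge c$, then

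$$S_t(\zeta)\ge\mathbb E[Zf(\zeta)]+ct\|Z\|_\infty\qquad\text{for integrable }\zeta,\ Z\in\mathcal Q,\ t>0.\tag{A15}$$

Fix $0<a<\|Z\|_\infty$, and choose $T$ such that $\{Z>a,\ \|\zeta\|\le T\}$ has positive probability. Take $\|y_j\|\to\infty$ with $f(y_j)/\|y_j\|\to\ell$. For large $j$, move $\zeta$ to $y_j$ on a subset of this event of probability $t/(\|y_j\|+T)$. This costs at most $t$ and increases $\mathbb E[Zf(\zeta)]$ by at least $at\ell-o(1)$. Letting $a\to\|Z\|_\infty$ proves (A15).

For (iii) $\Rightarrow$ (i), the Lipschitz bound gives "$\le$" in (2). Given $G\in\mathcal C_1(f|F_0,c\varepsilon)$, take $\zeta\sim F_0$ and $X\sim G$ with $\|X-f(\zeta)\|_1\le c\varepsilon$. Then (A14) and (A15) give $\rho(X)\le R_{c\varepsilon}(f(\zeta))\le S_\varepsilon(\zeta)$. The implication (i) $\Rightarrow$ (ii) is immediate.

Now suppose that $S_\varepsilon(x)=f(x)+Kc\varepsilon$ for all $x$, at one radius $\varepsilon$. Subdividing segments gives

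$$|f(y)-f(x)|\le Kc\,(d(x,y)+\varepsilon).\tag{A16}$$

For $k>\max\{\ell,0\}$, the function $f-k\|\cdot\|$ is bounded above. A point $z$ that maximizes it to within $\eta$ satisfies $f(y)\le f(z)+k\,d(y,z)+\eta$ for all $y$. Thus $Kc\varepsilon\le Kk\varepsilon+\eta$, and it follows that $\ell\ge c$. It remains to prove that $f$ is $c$-Lipschitz.

Under (ii), letting $\varepsilon\to0$ in (A16) shows that $f$ is Lipschitz. Suppose that $\mathrm{Lip}(f)>c$. Differentiating along a segment gives $k>c$, a point $x$, a unit vector $v$ and $t_0>0$ with $f(x+tv)\ge f(x)+kt$ on $[0,t_0]$. Choose a bounded $V\ge0$ with $\|V\|_1\le1$ and $k\rho(V)>cK$. For small $\varepsilon$ in the sequence, $\xi=x+\varepsilon Vv$ gives $S_\varepsilon(x)>f(x)+Kc\varepsilon$, a contradiction.

Finally, let $\rho=\rho_h$ with $h$ convex, and assume only one radius. For a uniform random variable $U$, the density $Z=h'(U)$ lies in $\mathcal Q$ and has $\|Z\|_\infty=K$. Suppose that $f(y)-f(x)=k\,d(x,y)$ with $x\ne y$ and $k>c$. Choose an event $B\subset\{Z>Kc/k\}$ with $0<\mathbb P(B)\,d(x,y)<\varepsilon$. Move $x$ to $y$ on $B$, and apply (A15) with the remaining budget. This gives

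$$S_\varepsilon(x)-f(x)\ge k\,d(x,y)\,\mathbb E[Z\mathbf 1_B]+cK\big(\varepsilon-\mathbb P(B)\,d(x,y)\big)>cK\varepsilon,$$

again a contradiction. □

**Proof of Proposition 3.** (a) Put $q(v)=\min\{(v-1)^2,|v-1|\}$. There are constants $c_p,C>0$, independent of $a$, such that for all $x\in\mathbb R$ and $v\ge0$,

$$\frac{v^p-1}{p}-(v-1)\ge c_p\,q(v),\qquad f(x+v)-f(x)-1-f'(x)(v-1)\le Ca\,q(v).$$

The second inequality uses $f(x+1)=f(x)+1$ and $f'(x+1)=f'(x)$. For small $a$, we have $f'\ge1/2$, and hence

$$f(x+v)\le f(x)+1+f'(x)(v^p-1)/p.$$

Let $x$ be the largest observation, and let $V=|\xi-\zeta|$ for a feasible $\xi$. Then $f(\xi)\le f(x+V)$ and $\mathrm{CVaR}_\alpha(V^p)\le\mathbb E[V^p]/(1-\alpha)\le1$. Thus $\mathrm{CVaR}_\alpha(f(\xi))\le f(x)+1$. Equality is attained by moving mass $1-\alpha\le1/N$ from $x$ to $x+1$. The same calculation with $a=0$, applied to $f(\zeta)$, shows that the right side of (2) is also $f(x)+1$.

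(b) Put $\ell(u)=u+u_+$. The expectile satisfies $\rho(X)>m$ if and only if $\mathbb E[\ell(X-m)]>0$. For $m\ge2$, both $x\mapsto\ell(f(x)-m)$ and $t\mapsto\ell(t-m)$ are $2$-Lipschitz with slope $2$ at $+\infty$. By Theorem 2 for the expectation,

$$\sup_{F\in\mathbb B_1(F_0,1)}\mathbb E^F[\ell(f(\xi)-m)]=\mathbb E[\ell(f(\zeta)-m)]+2=\sup_{G\in\mathcal C_1(f|F_0,1)}\mathbb E^G[\ell(X-m)].$$

At $m=2$, this common value is nonnegative because $f\ge0$. Since $\ell$ has slope at least $1$, both suprema are positive for every $m<2$. They are therefore positive for exactly the same values of $m$, which proves (2).

(c) By monotonicity, both sides of (2) equal $\rho(f(\zeta))+1$.

In all three cases, $\limsup_{|x|\to\infty}f(x)/|x|=1$ and $f$ is not $1$-Lipschitz. This proves the last assertion. □

### A.2 Proofs for Section 4

**Proof of Corollary 2.** Assume (6). Theorem 1 with $\Psi=\rho+\gamma$ gives (3), and $c>0$ because $f$ is nonconstant. The range of $f$ then contains $[f(0),\infty)$. Hence every simple $X$ equals $f(\zeta)$ up to a constant, for some simple $\zeta$. Theorem 1(iv) and (6) give $R_{c\varepsilon}(X)=\rho(X)+\gamma$. Both sides are Lipschitz, so this identity extends to $L^p$.

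Conversely, the identity and law invariance show that the worst case over $\mathcal C_p(f|F_0,c\varepsilon)$ is $\rho^{F_0}(f(\zeta))+\gamma$. Theorem 1(iv) then gives (6). If $\rho$ is positively homogeneous, then for all $\lambda>0$,

$$R_{\lambda c\varepsilon}(X)=\lambda R_{c\varepsilon}(X/\lambda)=\rho(X)+\lambda\gamma,$$

which proves the last assertion. □

### A.3 Proofs for Section 5

**Proof of Corollary 3.** For necessity, apply Theorem 1 to samples with $Y\equiv1$ and with $Y\equiv-1$.

Conversely, let $f$ and $-f$ satisfy (3). Both constants equal $c=\mathrm{Lip}(f)$, so every feasible margin is within $c\varepsilon$ of $Yf(\zeta)$ in $L^p$. Given $X$ with $\|X-Yf(\zeta)\|_p\le c\varepsilon$, the construction in Corollary 1 provides a feasible $\xi$ with $f(\xi)=YX$, that is, with margin $X$. Thus $\Psi=R_{c\varepsilon}$ works.

For a differentiable norm, Proposition 1 makes $f$ and $-f$ convex, so $f$ is affine. Every affine function and its negative satisfy (3). □

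## References

Aliprantis, C. D., and Border, K. C. (2006). *Infinite Dimensional Analysis*. Third edition. Springer, Berlin.

Aolaritei, L., Lanzetti, N., Chen, H., and Dörfler, F. (2023). Distributional uncertainty propagation via optimal transport. *arXiv:2205.00343*.

Caffarelli, L. A., and Crandall, M. G. (2010). Distance functions and almost global solutions of eikonal equations. *Communications in Partial Differential Equations*, **35**, 391–414.

Castagnoli, E., Cattelan, G., Maccheroni, F., Tebaldi, C., and Wang, R. (2022). Star-shaped risk measures. *Operations Research*, **70**(5), 2637–2654.

Chu, H. T. M., Lin, M., and Toh, K.-C. (2024). Wasserstein distributionally robust optimization and its tractable regularization formulations. *arXiv:2402.03942*.

Crandall, M. G., Ishii, H., and Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society*, **27**(1), 1–67.

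Gao, R., Chen, X., and Kleywegt, A. J. (2024). Wasserstein distributionally robust optimization and variation regularization. *Operations Research*, **72**(3), 1177–1191.

Huang, C., Li, J. Y.-M., and Mao, T. (2026). When Wasserstein DRO reduces exactly: Complete characterizations of projection equivalence and regularization. Preprint, version of February 6, 2026.

Lê, T. M., and Tapia-García, S. (2026). Sharp regularity results for eikonal equations in Banach spaces. *arXiv:2609.20145*.

Mao, T., Wang, R., and Wu, Q. (2022). Model aggregation for risk evaluation and robust optimization. Preprint.

Wu, Q., Li, J. Y.-M., and Mao, T. (2022). On generalization and regularization via Wasserstein distributionally robust optimization. *arXiv:2212.05716*.
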